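\documentclass[]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Asymptotic Properties of Estimators for the Truncated Normal Distribution with Unknown Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borchert, Michael and Saunders estimate the four parameters of a truncated normal distribution by solving a system of equations in the order statistics, and they study the solutions using the theory of $L$- and $Z$-estimators. We give an elementary proof of the consistency and of the limiting distributions of these estimators. One integration by parts shows that the limiting system has a unique root, which gives consistency. A difference of two squares shows that, up to a second-order error, the system matches the first two sample moments and the two sample extremes. Asymptotic normality then follows from the ordinary central limit theorem. The same calculation shows that the location and scale estimators attain the information bound for known truncation.
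\end{abstract}

\section{Introduction}
\label{sec:intro}

For known truncation bounds, estimation of the mean and standard deviation of the parent normal distribution is a regular problem with a long history \cite{Cohen}. Estimation of the bounds of a known parent distribution is nonregular, and has been studied separately \cite{Robson,Morimoto}. Motivated by classification problems in forensic science, Borchert, Michael and Saunders \cite{BMS} estimate all four parameters at once. They join a regression on the order statistics \cite{Gupta} to the unbiased estimators of the bounds, and solve the resulting equations with an expectation-solution (ES) algorithm \cite{Elashoff}. Their main theorem states that approximate solutions are consistent \cite[Theorem 2]{BMS}. They go on to obtain shifted exponential limits for the bounds and a normal limit for the location and scale \cite[Theorems 3 and 4]{BMS}.

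The argument in \cite{BMS}, which is the only one we know of, treats the equations as $L$-statistics whose weights depend on the parameter. It uses a central limit theorem for $L$-statistics, Gnedenko's theorem, a stochastic equicontinuity lemma, and explicit calculations of a $4\times4$ Jacobian and of three double integrals. Consistency is deduced from the inverse function theorem. This shows that the true parameter is an isolated root of the limiting system, but it does not exclude roots elsewhere in the parameter space.

In this paper we prove all three theorems from two identities for quantile functions. The first, an integration by parts, excludes every other root (Lemma \ref{lem:root}). Consistency then needs no Jacobian and no limit theorem. The second, a difference of two squares, turns the $L$-statistic into a sample moment with a quadratic error (Lemma \ref{lem:linear}). This one step gives the normal limit, the Jacobian and the covariance matrix, and leaves no equicontinuity to check. Beyond textbook facts, we quote only the mode-median-mean inequality for the beta distribution.

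Both identities have precedents. The integration by parts is a one-dimensional form of the calculation behind displacement convexity and the transport proofs of Gaussian inequalities \cite{McCann,Talagrand,Cordero}. Expanding the squared distance between two quantile functions is familiar from tests of normality \cite{delBarrio} and from minimum Wasserstein estimation \cite{AmariMatsuda}. For untruncated normal samples, regression on the order statistics is known to be asymptotically efficient \cite{AliChan,AmariMatsuda}; the proof in \cite{AmariMatsuda} uses the functional delta method. For maximum likelihood in truncated exponential families, it is known that unknown bounds cost nothing to first order \cite{BarLev,Akahira}. Our contribution is the use of the two identities to analyze the equations of \cite{BMS}.

Section \ref{sec:setup} states the estimating equations and rewrites them in terms of quantile functions. Section \ref{sec:asymptotics} proves consistency and then the two limit theorems, and Section \ref{sec:conclusion} concludes. The appendices check that our covariance matrix is the one in \cite{BMS} and that the equations have solutions.

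\section{Truncated Normal Distribution and Estimating Equations}
\label{sec:setup}

Let $\btheta=(\mu,\sigma,\tau_l,\tau_u)^t$ range over the open convex set $\Omega=\{\sigma>0,\ \tau_l<\tau_u\}$. With $\phi$ and $\Phi$ denoting the standard normal density and distribution function, put
\[
\tau_l^*=\frac{\tau_l-\mu}{\sigma},\qquad \tau_u^*=\frac{\tau_u-\mu}{\sigma},\qquad \Delta=\Phi(\tau_u^*)-\Phi(\tau_l^*).
\]
The distribution $\mathrm{TN}(\btheta)$ has density $f_{\btheta}(x)=\phi((x-\mu)/\sigma)/(\sigma\Delta)$ on $[\tau_l,\tau_u]$ and distribution function $F_{\btheta}$. Throughout, $X_1,\dots,X_n$ with $n\ge2$ is an iid sample from $\mathrm{TN}(\btheta_0)$, where $\btheta_0=(\mu_0,\sigma_0,\tau_{l0},\tau_{u0})^t$, and $X_{n:1}\le\dots\le X_{n:n}$ are its order statistics. We abbreviate the subscript $\btheta_0$ to $0$.

As in \cite{BMS}, estimators take values in a compact set $\Theta\subset\Omega$ containing $\btheta_0$. Enlarging $\Theta$ only weakens the hypotheses of our theorems, so we may assume that $\Theta$ is convex and has $\btheta_0$ in its interior. The letter $C$ denotes a constant that depends only on $\Theta$ and $\btheta_0$ and may change from line to line.

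\subsection{Estimating Equations}

For $1\le k\le n$, let $c_{n:k}(\btheta)=\Phi^{-1}(M_k)$, where $M_k$ is the median of the $\mathrm{Beta}(a_k,b_k)$ distribution with
\[
a_k=\frac{n\Phi(\tau_l^*)}{\Delta}+k,\qquad b_k=\frac{n(1-\Phi(\tau_u^*))}{\Delta}+n+1-k.
\]
The ES algorithm of \cite{BMS} seeks a root of the function
\begin{equation}\label{eq:Psin}
\Psi_n(\btheta)=\begin{pmatrix}
n^{-1}\sum_{k=1}^n\big(X_{n:k}-\mu-\sigma c_{n:k}(\btheta)\big)\\[2pt]
n^{-1}\sum_{k=1}^n\big(X_{n:k}-\mu-\sigma c_{n:k}(\btheta)\big)c_{n:k}(\btheta)\\[2pt]
X_{n:1}-R_n(X_{n:1},\btheta)/(n-1)-\tau_l\\[2pt]
X_{n:n}+R_n(X_{n:n},\btheta)/(n-1)-\tau_u
\end{pmatrix},
\end{equation}
whose coordinates we call $\Psi_{n1},\dots,\Psi_{n4}$. Here
\[
R_n(x,\btheta)=\sigma\,\frac{\Phi((X_{n:n}-\mu)/\sigma)-\Phi((X_{n:1}-\mu)/\sigma)}{\phi((x-\mu)/\sigma)}.
\]
By compactness, $|R_n(x,\btheta)|\le C$ for $x\in[\tau_{l0},\tau_{u0}]$ and $\btheta\in\Theta$.

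\subsection{Quantile Functions}

The quantile function of $\mathrm{TN}(\btheta)$ is
\[
Q_{\btheta}=\mu+\sigma J_{\btheta},\qquad\text{where}\quad J_{\btheta}(p)=\Phi^{-1}\big(\Phi(\tau_l^*)+p\Delta\big),\quad p\in[0,1].
\]
The argument of $\Phi^{-1}$ stays in $(0,1)$. Hence $J$ and $Q$ are smooth in $(\btheta,p)$, and are bounded and Lipschitz on $\Theta\times[0,1]$. Let primes denote derivatives in $p$. From $J_{\btheta}'=\Delta/\phi(J_{\btheta})$ and $d\phi(x)/dx=-x\phi(x)$ we get
\begin{equation}\label{eq:ode}
\frac1{Q_{\btheta}'}=\frac{\phi(J_{\btheta})}{\sigma\Delta}>0,\qquad \left(\frac1{Q_{\btheta}'}\right)'=-\frac{J_{\btheta}}{\sigma}.
\end{equation}
The sample quantile function $Q_n$ equals $X_{n:k}$ on $I_k=(\frac{k-1}n,\frac kn]$, with $Q_n(0)=X_{n:1}$.

Integrals without limits are over $p\in[0,1]$, $\|\cdot\|$ is the norm of $L^2[0,1]$, and $|\cdot|$ is the Euclidean norm. For a bounded quantile function $Q$, define
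\begin{equation}\label{eq:Lambda}
\Lambda(Q,\btheta)=\left(\int(Q-Q_{\btheta}),\ \int(Q-Q_{\btheta})J_{\btheta},\ Q(0)-\tau_l,\ Q(1)-\tau_u\right)^t.
\end{equation}
The limiting system of \cite[Lemma 3]{BMS} is the smooth function $\Psi(\btheta)=\Lambda(Q_0,\btheta)$.

\section{Asymptotic Properties of Estimators}
\label{sec:asymptotics}

\subsection{Consistency}

We first compare $\Psi_n$ with $\Lambda(Q_n,\cdot)$ and with $\Psi$. As in \cite[Property 2]{BMS}, the weights $c_{n:k}$ are located by means of the following classical inequality.

\begin{lemma}[Result from \cite{Groeneveld}; see also \cite{Payton}]\label{lem:beta}
If $a,b>1$, then the median of the $\mathrm{Beta}(a,b)$ distribution lies in the closed interval whose endpoints are the mode $(a-1)/(a+b-2)$ and the mean $a/(a+b)$.
\end{lemma}

All of our error terms are controlled by the random variable
\[
r_n=n^{-1}+\|Q_n-Q_0\|^2+(X_{n:1}-\tau_{l0})+(\tau_{u0}-X_{n:n}),\qquad n^{-1}\le r_n\le C.
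\]

\begin{lemma}\label{lem:approx}
We have $\E r_n\le C/n$. Moreover, for all $\btheta\in\Theta$,
\[
|\Psi_n(\btheta)-\Lambda(Q_n,\btheta)|\le C/n\qquad\text{and}\qquad|\Psi_n(\btheta)-\Psi(\btheta)|\le C\sqrt{r_n}.
\]
\end{lemma}

\begin{proof}
Write $X_{n:k}=Q_0(U_{n:k})$, where the $U_{n:k}$ are uniform order statistics. The mean of $U_{n:k}$ is $k/(n+1)\in I_k$ and its variance is at most $1/n$, so $\E(U_{n:k}-p)^2\le2/n$ for $p\in I_k$. Also, $\E U_{n:1}=\E(1-U_{n:n})\le1/n$. Since $Q_0$ is Lipschitz, $\E r_n\le C/n$.

Next, $a_k,b_k>1$ and $a_k+b_k-1=n/\Delta$. The mode and the mean in Lemma \ref{lem:beta}, and therefore $M_k$, lie in
\[
\left[\frac{a_k-1}{a_k+b_k-1},\ \frac{a_k}{a_k+b_k-1}\right]=\left[\Phi(\tau_l^*)+\frac{k-1}n\Delta,\ \Phi(\tau_l^*)+\frac kn\Delta\right].
\]
Thus $J_{\btheta}(\frac{k-1}n)\le c_{n:k}(\btheta)\le J_{\btheta}(\frac kn)$, and so $|c_{n:k}(\btheta)-J_{\btheta}|\le C/n$ on $I_k$. The first two coordinates of $\Psi_n(\btheta)$ are those of $\Lambda(Q_n,\btheta)$ with $J_{\btheta}$ replaced by $c_{n:k}(\btheta)$ on each $I_k$, both where it appears explicitly and in $Q_{\btheta}=\mu+\sigma J_{\btheta}$. All the functions involved are bounded by $C$, and so is $R_n$. This gives the first inequality. The second follows by applying the Cauchy--Schwarz inequality to
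\[
\Lambda(Q_n,\btheta)-\Psi(\btheta)=\left(\int(Q_n-Q_0),\ \int(Q_n-Q_0)J_{\btheta},\ X_{n:1}-\tau_{l0},\ X_{n:n}-\tau_{u0}\right)^t.\qedhere
\]
\end{proof}

The next lemma is the key to consistency.

\begin{lemma}\label{lem:root}
The only root of $\Psi$ in $\Omega$ is $\btheta_0$.
\end{lemma}

\begin{proof}
Clearly $\Psi(\btheta_0)=0$. Suppose that $\Psi(\btheta)=0$ and put $D=Q_0-Q_{\btheta}$. The four equations say that
\[
\int D=0,\qquad\int DJ_{\btheta}=0,\qquad D(0)=D(1)=0.
\]
Since $\sigma_0J_0=D+\sigma J_{\btheta}+\mu-\mu_0$, it follows that $\sigma_0\int DJ_0=\|D\|^2$. Integrating by parts with \eqref{eq:ode},
\begin{equation}\label{eq:parts}
-\frac{\|D\|^2}{\sigma_0^2}=\int D\left(\frac{J_{\btheta}}{\sigma}-\frac{J_0}{\sigma_0}\right)=\int D'\left(\frac1{Q_{\btheta}'}-\frac1{Q_0'}\right)=\int\frac{(D')^2}{Q_{\btheta}'Q_0'}\ge0.
\end{equation}
Hence $Q_{\btheta}=Q_0$. Now \eqref{eq:ode} gives $J_{\btheta}/\sigma=J_0/\sigma_0$, that is, $(x-\mu)/\sigma^2=(x-\mu_0)/\sigma_0^2$ for all $x\in[\tau_{l0},\tau_{u0}]$. Therefore $\btheta=\btheta_0$.
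\end{proof}

The main theorem now follows by the usual compactness argument \cite[Section 5.2]{vdV}. Its hypothesis is printed in \cite{BMS} in terms of $\Psi$, whereas the estimators are defined through $\Psi_n$. We cover both forms.

\begin{theorem}[Theorem 2 of \cite{BMS}]\label{thm:consistency}
Let $\hat\btheta_n$ be estimators with values in the compact set $\Theta$. If $\Psi_n(\hat\btheta_n)=o_P(1)$, or equivalently $\Psi(\hat\btheta_n)=o_P(1)$, then $\hat\btheta_n\overset{P}{\to}\btheta_0$.
\end{theorem}

\begin{proof}
The two hypotheses are equivalent by Lemma \ref{lem:approx}. Let $\epsilon>0$. By Lemma \ref{lem:root} and continuity, $|\Psi|$ is bounded below by some $\delta>0$ on the compact set $\{\btheta\in\Theta:|\btheta-\btheta_0|\ge\epsilon\}$. Thus $P(|\hat\btheta_n-\btheta_0|\ge\epsilon)\le P(|\Psi(\hat\btheta_n)|\ge\delta)\to0$.
\end{proof}

\subsection{Rates of Convergence}

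Write $\hat\btheta_n=(\hat\mu_n,\hat\sigma_n,\hat\tau_{nl},\hat\tau_{nu})^t$. We begin with the bounds. Let $W$ have the distribution called Weibull$(1)$ in \cite{BMS}, so that $P(W\le x)=e^x$ for $x\le0$.

Theorem 3 of \cite{BMS} needs a correction to its hypothesis. As printed, it assumes only $\Psi(\hat\btheta_n)=o_P(1)$, with compactness entering through its use of consistency. The constant sequence $\hat\btheta_n=\btheta_0$ satisfies this hypothesis and has a degenerate limit. A limit law at rate $n$ requires the two equations for the bounds to be solved more accurately. We therefore keep the original hypothesis and display the residuals.

\begin{theorem}[Theorem 3 of \cite{BMS}, corrected]\label{thm:bounds}
Under the hypotheses of Theorem \ref{thm:consistency},
\begin{align*}
nf_0(\tau_{u0})\big(\hat\tau_{nu}-\tau_{u0}+\Psi_{n4}(\hat\btheta_n)\big)&\rightsquigarrow W+1,\\
nf_0(\tau_{l0})\big(\hat\tau_{nl}-\tau_{l0}+\Psi_{n3}(\hat\btheta_n)\big)&\rightsquigarrow-(W+1).
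\end{align*}
In particular, the terms $\Psi_{n3}(\hat\btheta_n)$ and $\Psi_{n4}(\hat\btheta_n)$ may be dropped when they are $o_P(n^{-1})$, as they are for exact solutions.
\end{theorem}

\begin{proof}
Put $\lambda=f_0(\tau_{u0})>0$. By \eqref{eq:Psin}, the first left-hand side equals
\[
n\lambda(X_{n:n}-\tau_{u0})+\frac n{n-1}\lambda R_n(X_{n:n},\hat\btheta_n).
\]
For $x\le0$,
\[
P\big(n\lambda(X_{n:n}-\tau_{u0})\le x\big)=F_0\Big(\tau_{u0}+\frac x{n\lambda}\Big)^n=\Big(1+\frac xn+o(n^{-1})\Big)^n\to e^x.
\]
Since $(\hat\btheta_n,X_{n:1},X_{n:n})\overset{P}{\to}(\btheta_0,\tau_{l0},\tau_{u0})$, continuity gives $R_n(X_{n:n},\hat\btheta_n)\overset{P}{\to}1/\lambda$. Slutsky's theorem yields the first limit. The second follows in the same way from $nf_0(\tau_{l0})(X_{n:1}-\tau_{l0})\rightsquigarrow-W$ and $R_n(X_{n:1},\hat\btheta_n)\overset{P}{\to}1/f_0(\tau_{l0})$.
\end{proof}

For the location and scale, we compare $\Psi_n$ with the method of moments. Define
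\[
z(x)=\frac{x-\mu_0}{\sigma_0},\qquad T(x)=\Big(x,\ \frac{\sigma_0}2z(x)^2\Big)^t,\qquad \bar T_n=\frac1n\sum_{i=1}^nT(X_i)=\int T(Q_n),
\]
and let $m(\btheta)=\E_{\btheta}T(X)=\int T(Q_{\btheta})$, which is a smooth function of $\btheta$. Let $A$ be the covariance matrix of $(z(X_1),z(X_1)^2)^t$. It is positive definite, because a nonconstant polynomial is not constant on any interval. With $K=\mathrm{diag}(1,\frac12)$, put
\[
\bSigma=\Cov(T(X_1))=\sigma_0^2KAK.
\]
This is the matrix $\bSigma(\btheta_0)$ of \cite{BMS}; see Appendix \ref{app:cov}.

\begin{lemma}\label{lem:linear}
The Jacobian of $\Psi$ at $\btheta_0$ has the form
\[
\dot\Psi(\btheta_0)=-\begin{pmatrix}KA&H\\0&I\end{pmatrix}
\]
for some $2\times2$ matrix $H$, and so it is invertible. Moreover, for all $\btheta\in\Theta$,
\begin{equation}\label{eq:linear}
\big|\Psi_n(\btheta)-(\bar T_n-m(\btheta_0),0,0)^t-\dot\Psi(\btheta_0)(\btheta-\btheta_0)\big|\le C\big(r_n+|\btheta-\btheta_0|^2\big).
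\end{equation}
\end{lemma}

\begin{proof}
Factoring a difference of squares gives $T(y)-T(x)=(y-x)\big(1,z(\frac{x+y}2)\big)^t$. Take $y=Q(p)$ and $x=Q_{\btheta}(p)$, and integrate. The first two coordinates of $\Lambda(Q,\btheta)$ are then seen to be
\begin{equation}\label{eq:moments}
\int T(Q)-m(\btheta)+\begin{pmatrix}0\\e\end{pmatrix},\qquad\text{where}\quad e=\int(Q-Q_{\btheta})\left(J_{\btheta}-z\Big(\frac{Q+Q_{\btheta}}2\Big)\right).
\end{equation}
Since $J_0=z(Q_0)$, each of the two factors in $e$ is bounded pointwise by $C(|Q-Q_0|+|\btheta-\btheta_0|)$. Hence
\[
|e|\le C\big(\|Q-Q_0\|^2+|\btheta-\btheta_0|^2\big).
\]
Taking $Q=Q_0$ shows that $\dot\Psi(\btheta_0)$ is the Jacobian at $\btheta_0$ of $-(m(\btheta),\tau_l,\tau_u)^t$. Taking $Q=Q_n$, and using Lemma \ref{lem:approx} and Taylor's theorem for $m$, gives \eqref{eq:linear}.

It remains to differentiate $m$ in $(\mu,\sigma)$ with the bounds held fixed. The support is then fixed and compact, so we may differentiate under the integral sign, and the derivative is the covariance of $T(X_1)$ with the score. Up to additive constants, the score at $\btheta_0$ is $\sigma_0^{-1}(z,z^2)^t$ and $T$ is $\sigma_0K(z,z^2)^t$. Their covariance is $KA$.
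\end{proof}

\begin{theorem}[Theorem 4 of \cite{BMS}]\label{thm:normal}
Let $\hat\btheta_n$ be estimators with values in the compact set $\Theta$ such that $\Psi_n(\hat\btheta_n)=o_P(n^{-1/2})$. Then
\[
\sqrt n(\hat\btheta_n-\btheta_0)\rightsquigarrow\dot\Psi(\btheta_0)^{-1}(\bZ,0,0)^t,\qquad\bZ\sim N_2(0,\bSigma).
\]
In particular, $\sqrt n(\hat\mu_n-\mu_0,\hat\sigma_n-\sigma_0)^t\rightsquigarrow N_2(0,\sigma_0^2A^{-1})$.
\end{theorem}

\begin{proof}
Put $h_n=\hat\btheta_n-\btheta_0$. By Theorem \ref{thm:consistency}, $|h_n|^2=o_P(1)|h_n|$, and by Lemma \ref{lem:approx}, $r_n=O_P(n^{-1})$. Evaluating \eqref{eq:linear} at $\hat\btheta_n$ therefore gives
\[
\sqrt n\,h_n=-\dot\Psi(\btheta_0)^{-1}\big(\sqrt n(\bar T_n-m(\btheta_0)),0,0\big)^t+o_P(1)\big(1+\sqrt n|h_n|\big).
\]
By the central limit theorem, $-\sqrt n(\bar T_n-m(\btheta_0))\rightsquigarrow\bZ$. Taking norms in the display shows that $\sqrt n|h_n|=O_P(1)$. The last term is thus $o_P(1)$, which proves the first claim. The first two coordinates of the limit are $-(KA)^{-1}\bZ$, whose covariance matrix is
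\[
(KA)^{-1}\,\sigma_0^2KAK\,(AK)^{-1}=\sigma_0^2A^{-1}.\qedhere
\]
\end{proof}

The matrix $(KA)^{-1}$ is the matrix $\Gamma$ of \cite{BMS}. The score found in Lemma \ref{lem:linear} has covariance $A/\sigma_0^2$, so $\sigma_0^2A^{-1}$ is the inverse Fisher information for $(\mu,\sigma)$ when the bounds are known.

\section{Conclusion}
\label{sec:conclusion}

The large sample theory of the estimators of \cite{BMS} rests on two identities. Identity \eqref{eq:parts} gives uniqueness of the root, and hence consistency. Identity \eqref{eq:moments} reduces the equations to moment equations, and hence gives asymptotic normality and efficiency. Like those of \cite{BMS}, our limit theorems concern approximate roots in a compact parameter set, however they are computed. The convergence of the ES iteration for a fixed sample \cite[Theorem 1]{BMS} is a separate numerical question, which we have not revisited.

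\appendix

\section{Covariance Derivation}
\label{app:cov}

In \cite[Lemma 6]{BMS} the limiting covariance matrix is defined by double integrals. They are evaluated by Hoeffding's covariance identity, in the form given in \cite{Cuadras}, whose proof we include.

\begin{property}
With $g_1(x)=1$ and $g_2(x)=J_0(F_0(x))$, the entries of $\bSigma=\Cov(T(X_1))$ are
\[
\bSigma_{ij}=\int_{\tau_{l0}}^{\tau_{u0}}\!\!\int_{\tau_{l0}}^{\tau_{u0}}g_i(x)g_j(y)\big[F_0(\min(x,y))-F_0(x)F_0(y)\big]\,dx\,dy.
\]
\end{property}

\begin{proof}
On $[\tau_{l0},\tau_{u0}]$ we have $g_2=z$, so $g_i$ is the derivative of the $i$th coordinate $T_i$ of $T$. Thus
\[
T_i(X_1)=T_i(\tau_{u0})-\int_{\tau_{l0}}^{\tau_{u0}}g_i(x)\mathbf 1\{X_1\le x\}\,dx.
\]
The bracket in the statement is $\Cov(\mathbf 1\{X_1\le x\},\mathbf 1\{X_1\le y\})$, and Fubini's theorem gives the result.
\end{proof}

\section{Existence of Solutions}
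\label{app:exist}

The following property is not used above. It shows that the hypotheses of the three theorems can be met.

\begin{property}
With probability tending to one, $\Psi_n$ has a root in the ball $B_n=\{\btheta:|\btheta-\btheta_0|\le n^{-1/4}\}$.
\end{property}

\begin{proof}
For large $n$ we have $B_n\subset\Theta$. The map $G_n(\btheta)=\btheta-\dot\Psi(\btheta_0)^{-1}\Psi_n(\btheta)$ is continuous, because the median of a beta distribution is continuous in its parameters. By \eqref{eq:linear},
\[
\sup_{\btheta\in B_n}|G_n(\btheta)-\btheta_0|\le C\big(|\bar T_n-m(\btheta_0)|+r_n+n^{-1/2}\big)=O_P(n^{-1/2}).
\]
Hence $G_n$ maps $B_n$ into itself with probability tending to one. On that event Brouwer's theorem gives a fixed point, which is a root of $\Psi_n$.
\end{proof}

\end{document}
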